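\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\TT{\mathbb{T}}\def\RR{\mathbb{R}}\def\CC{\mathbb{C}}\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}
\def\E{\mathcal{E}}\def\J{\mathcal{J}}\def\M{\mathcal{M}}
\def\T{\mathcal{T}}\def\Pol{\mathcal{P}}\def\K{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Train}{Train}
\DeclareMathOperator{\Gen}{Gen}

\title{Logarithmically slow training and a Brownian double descent peak\\
for Fourier features with random inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

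\begin{document}
\maketitle

\begin{abstract}
Least squares near the interpolation threshold is well understood when the features have independent coordinates. It has remained open for the simplest features of a low dimensional input: $p$ consecutive Fourier modes at $n$ independent uniform points of the circle. We prove that for $p=n$ the fraction of eigenvalues of the kernel matrix below $\lambda$ is $(2+o(1))/\log(1/\lambda)$, throughout the range $1\ll\log(1/\lambda)\ll\sqrt n$. With label noise of variance $\sigma^2$, the training error of gradient flow at time $T$ therefore decays like $2\sigma^2/\log T$, whereas the rate for Gaussian features is $T^{-1/2}$. It also follows that the limiting spectral measure of square random Vandermonde matrices has no atom at zero, which settles a question left open by Tucci and Whiting. Finally, we find the limit shape of the double descent peak. On the logarithmic scale the peak is random and has width of order $\sqrt n$. The logarithm of its height, divided by $2\pi\sqrt n$, converges in law to the range of a Brownian bridge.
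\end{abstract}

\section{Introduction}\label{intsect}

A basic task in machine learning is to fit a model with $p$ parameters to $n$ noisy observations by minimizing the square loss. As $p$ grows, the test error typically rises to a peak at the \emph{interpolation threshold} $p=n$ and then falls again \cite{BHMM}. For linear models, both this peak and the speed of training are governed by the small eigenvalues of the kernel matrix.

These eigenvalues are well understood if the features have independent coordinates \cite{ASS,HMRT}, or are random features of a high dimensional input \cite{MM}. For standard Gaussian features with $p=n$, the Marchenko--Pastur law puts mass of order $\sqrt\lambda$ on $[0,\lambda]$. The training error of gradient flow then decays like $T^{-1/2}$, and the test error of the interpolant is typically of order $n$ \cite{Edelman}. Holzm\"uller \cite{Holz} proved that the expected error at the threshold is at least $\sigma^2n$ for a very wide class of feature maps. This bound does not determine the size of the peak when the input has low dimension, in which case the features are strongly dependent.

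The standard example with low dimensional input is regression on consecutive Fourier modes. It has been analyzed for equispaced inputs \cite{MVSS,XCRW}, and a variant with random rows and columns of the discrete Fourier matrix is treated in \cite{BHX}; see also \cite{XSZ}. The case of independent inputs is considered in \cite[Example~2]{MVSS}, but only experimentally. The design matrix is then a random Vandermonde matrix. It is known to be well conditioned if $n$ exceeds a multiple of $p\log p$ \cite{CDL}, or if $p$ exceeds a multiple of the reciprocal of the smallest gap between inputs \cite{Moitra}, which is of order $n^2$. Both conditions exclude the threshold.

Ryan and Debbah \cite{RD} and Tucci and Whiting \cite{TW11} showed that random Vandermonde matrices have a limiting spectral measure. The work closest to ours is \cite{TW14}, on the square case. There, a construction based on the Brownian bridge gives an upper bound of the form $n\exp(-c\sqrt n)$ for the least singular value, and numerical evidence is given that the limiting measure has no atom at zero. We know of no published matching lower bound, and of no determination of the limiting measure near zero.

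We answer the following questions about this model.
\begin{enumerate}
\item How many eigenvalues of the kernel matrix lie below a small level $\lambda$ when $p=n$?
\item How fast does gradient flow fit noisy labels at the threshold, and what happens to the generalization error in the meantime?
\item What are the height, the width and the shape of the double descent peak?
\end{enumerate}

Our method has three steps. We first split the design matrix into a factor that accounts for close pairs of inputs and a factor described by a Toeplitz operator. This splitting comes from the theory of bases of exponentials \cite{HNP}. Next we show that the small singular values of the Toeplitz operator are governed by a convex problem: to find the function of least $H^{1/2}$ energy in a tube around the logarithmic potential of the data. This is our main tool (Proposition~\ref{tubeprop}). Finally, the potential of a random sample is close to a Brownian bridge, whose energy diverges logarithmically. A scaling argument turns the rate of this divergence into the exact constant in the answers to the first two questions.

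Section~\ref{backsect} contains the notation and the model. The first two questions are answered in Section~\ref{trainsect}, and the third in Section~\ref{peaksect}. All proofs are in Section~\ref{pfsect}.

\section{Background}\label{backsect}

We fix notation in Section~\ref{notsect}, describe the learning problem in Section~\ref{lssect}, and introduce two extremal problems in Section~\ref{extsect}.

\subsection{Notation}\label{notsect}

Let $\TT$ be the unit circle and $m$ its uniform probability measure. We write $\|\cdot\|$ for the $L^2(m)$ norm, the Euclidean norm and the associated operator norms, and $\|\cdot\|_\infty$ for the supremum norm. The space of real continuous functions on $\TT$ is $C(\TT)$, and $\osc v=\max v-\min v$. A function on $\TT$ is identified with its harmonic extension to the disc. The Fourier coefficients of a measure are $\hat\mu(k)=\int z^{-k}\,d\mu$, and a function $v$ is identified with the measure $v\,dm$.

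The Fourier multipliers $e^{-h|k|}$, $|k|$ and $-i\operatorname{sgn}k$ define the Poisson smoothing $R_hv$, the operator $\Lambda v$ and the conjugate function $\tilde v$, respectively. The \emph{energy} of $v$ is
\begin{equation}\label{energy}
\E(v)=\sum_{k\in\ZZ}|k|\,|\hat v(k)|^2=\iint\frac{|v(z)-v(\zeta)|^2}{|z-\zeta|^2}\,dm(z)\,dm(\zeta).
\end{equation}

Let $\chi_1,\chi_2,\dots$ be independent standard complex Gaussian variables, so that $\EE|\chi_k|^2=1$, and let
\begin{equation}\label{Xdef}
X(z)=\operatorname{Re}\sum_{k\ge1}\frac{\chi_k}{k}z^k,\qquad z\in\TT.
\end{equation}
For $0\le y\le x\le1$, the increment $X(e^{2\pi ix})-X(e^{2\pi iy})$ has variance
\[
\sum_{k\ge1}\frac{1-\cos2\pi k(x-y)}{k^2}=\pi^2(x-y)(1-x+y).
\]
Hence $(X(e^{2\pi ix})-X(1))/\pi$ is a standard Brownian bridge on $[0,1]$.

\medskip\noindent\textbf{Constants.} The letter $c$ stands for a positive constant that may change from line to line. It is absolute, except that it may depend on the target function and the noise level where these occur. Dependence on a parameter $\eps$ is shown by writing $c_\eps$. Limits are taken as $n\to\infty$ unless stated otherwise.

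\subsection{Least squares and random Vandermonde matrices}\label{lssect}

The inputs $z_1,\dots,z_n$ are independent with law $m$, and the labels are $y_j=f^*(z_j)+\epsilon_j$. The target $f^*$ is a fixed Lipschitz function. The $\epsilon_j$ are independent of each other and of the inputs, with mean $0$ and variance $\sigma^2>0$. The model is the space $z^{-\lfloor p/2\rfloor}\Pol_p$, where $\Pol_p=\operatorname{span}\{1,z,\dots,z^{p-1}\}$. For odd $p$, this is the space of trigonometric polynomials of degree at most $(p-1)/2$. The design operator is
\[
Af=A_{n,p}f=n^{-1/2}\big(f(z_j)\big)_{j=1}^n.
\]
Its singular values are those of the Vandermonde matrix $n^{-1/2}[z_j^k]$, $1\le j\le n$, $0\le k<p$, which has full rank almost surely. We denote by $s_{\min}(A)$ the smallest of these $\min(n,p)$ numbers. The $n\times n$ kernel matrix $AA^*$ has eigenvalues $\lambda_1,\dots,\lambda_n$, and we put
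\[
N_{n,p}(t)=\#\{i:\lambda_i<e^{-2t}\}.
\]
For $p=n$, the measures $\EE\,n^{-1}\sum_i\delta_{\lambda_i}$ converge weakly to a probability measure $\mu_V$ on $[0,\infty)$ \cite{RD,TW11}.

Gradient flow on the loss $(2n)^{-1}\sum_j|f(z_j)-y_j|^2$, run on the Fourier coefficients and started at $0$, gives
\begin{equation}\label{flow}
f_T=n^{-1/2}A^*\varphi_T(AA^*)y,\qquad \varphi_T(\lambda)=\frac{1-e^{-T\lambda}}{\lambda},\qquad \varphi_T(0)=T.
\end{equation}
Its limit $f_\infty$ is the least squares solution of minimal norm. We average the errors over the noise only:
\[
\Train_{n,p}(T)=\EE_\epsilon\,\frac1n\sum_{j=1}^n|f_T(z_j)-y_j|^2,\qquad
\Gen_{n,p}(T)=\EE_\epsilon\|f_T-f^*\|^2.
\]
Both are random variables depending on the inputs.

\subsection{Two extremal problems}\label{extsect}

The inputs will enter through their smoothed logarithmic potential,
\begin{equation}\label{Qdef}
Q_h(z)=\sum_{j=1}^n\log|1-e^{-h}\bar z_jz|
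=-\operatorname{Re}\sum_{k\ge1}\frac{e^{-hk}}{k}\Big(\sum_{j=1}^n\bar z_j^{\,k}\Big)z^k,\qquad h>0.
\end{equation}
Note that $R_{h'}Q_h=Q_{h+h'}$.

The first problem asks for the least energy in a tube of width $t>0$ around $v\in C(\TT)$:
\begin{equation}\label{Jdef}
\J(v,t)=\inf\{\E(g): g\text{ real and Lipschitz},\ \|g-v\|_\infty\le t/2\}.
\end{equation}
It is an $H^{1/2}$ analogue of the taut string problem, which was studied for Brownian paths in \cite{LS}.

For the second problem, let $U_\omega(z)=\int\log|z-\zeta|\,d\omega(\zeta)$. Thus $\hat U_\omega(0)=0$, and $\hat U_\omega(k)=-\hat\omega(k)/(2|k|)$ for $k\ne0$. For $d\in\RR$, put
\begin{equation}\label{Mdef}
\M(v,d)=\inf\{\osc(v+d\,U_\omega):\omega\text{ a probability measure on $\TT$ with a smooth density}\}.
\end{equation}
This measures how flat $v$ can be made by adding charges of one sign and of total mass $d$. For $a>0$ we have $\J(av,at)=a^2\J(v,t)$ and $\M(av,ad)=a\M(v,d)$. Also,
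\begin{equation}\label{Mprop}
\M(-v,d)=\M(v,-d),\qquad |\M(v_1,d)-\M(v_2,d)|\le\osc(v_1-v_2).
\end{equation}

\section{Training at the threshold}\label{trainsect}

We call a sequence $t=t_n$ \emph{admissible} if $t\to\infty$ and $t/\sqrt n\to0$. Our first theorem counts the small eigenvalues of the kernel matrix.

\begin{theorem}\label{edgetheo}
Let $t$ be admissible and $|p-n|=o(n/t)$. Then
\[
\frac tn\,N_{n,p}(t)\to1\qquad\text{in mean square.}
\]
\end{theorem}

\begin{cor}\label{edgecor}
As $\lambda\downarrow0$,
\[
\mu_V([0,\lambda])=\frac{2+o(1)}{\log(1/\lambda)}.
\]
In particular, $\mu_V(\{0\})=0$ and $\int\log\lambda\,d\mu_V(\lambda)=-\infty$.
\end{cor}

\begin{rem}
The following heuristic, which the proof does not use, explains the order $n/t$. On an arc that should contain $t^2$ inputs, the actual count is off by about $t$. A surplus of this size produces about $t$ singular values of size $e^{-ct}$, and there are $n/t^2$ such arcs. Logarithmic singularities of the spectrum occur in other one dimensional disordered systems, beginning with Dyson's chain \cite{Dyson}.
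\end{rem}

\begin{theorem}\label{flowtheo}
Let $T=T_n\to\infty$, $\log T=o(\sqrt n)$ and $|p-n|=o(n/\log T)$. Then, in probability,
\begin{align}
(\log T)\Train_{n,p}(T)&\to2\sigma^2, &&\text{(Training error)}\label{trainlaw}\\
\frac{\log\Gen_{n,p}(T)}{\log T}&\to1. &&\text{(Generalization error)}\label{genlaw}
\end{align}
\end{theorem}

\begin{rem}
For Gaussian features with $p=n$, letting $n\to\infty$ and then $T\to\infty$ gives errors of orders $T^{-1/2}$ and $T^{1/2}$. Reducing the training error to $\eta\sigma^2$ then takes time of order $\eta^{-2}$. With Fourier features it takes time $\exp((2+o(1))/\eta)$.
\end{rem}

\section{The double descent peak}\label{peaksect}

We now train to convergence and vary $p$. With $X$ as in \eqref{Xdef}, define the random function
\[
H(x)=\M(X,x),\qquad x\in\RR.
\]

\begin{theorem}\label{peaktheo}
{\rm(a)} For each $n$ the inputs can be coupled with $X$ in such a way that
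\begin{equation}\label{peaklaw}
\max_{1\le p\le2n}\left|\frac{\log\Gen_{n,p}(\infty)}{2\sqrt n}-H\Big(\frac{p-n}{\sqrt n}\Big)\right|\to0
\qquad\text{in probability.}
\end{equation}
The same holds with $s_{\min}(A_{n,p})^{-2}$ in place of $\Gen_{n,p}(\infty)$.

{\rm(b)} Almost surely, $H$ is continuous and positive, $H(0)=\osc X$, and $H(x)\to0$ as $|x|\to\infty$. On each of the half lines $x\ge0$ and $x\le0$, it is convex and strictly decreasing in $|x|$.
\end{theorem}

The range $\mathcal R$ of a standard Brownian bridge has Kuiper's distribution \cite{Kuiper},
\[
\PP(\mathcal R>x)=2\sum_{k\ge1}(4k^2x^2-1)e^{-2k^2x^2},\qquad x>0.
\]
Since $\osc X$ has the law of $\pi\mathcal R$, the case $p=n$ of the theorem reads as follows.

\begin{cor}\label{kuipercor}
Both $\dfrac{\log\Gen_{n,n}(\infty)}{2\pi\sqrt n}$ and $\dfrac{\log(1/s_{\min}(A_{n,n}))}{\pi\sqrt n}$ converge in distribution to $\mathcal R$.
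\end{cor}

\begin{rem}
The corollary shows that the order $\sqrt n$ in the upper bound of \cite{TW14} is exact, and that the constant in front of it is random. Since $\EE\tr(AA^*)^{-1}=\infty$ for $p=n\ge2$ \cite[Theorem~3]{TW14}, averaging the error over the inputs would give no information about the peak.
\end{rem}

The next theorem describes the eigenvalues between the range of Theorem~\ref{edgetheo} and the bottom of the spectrum.

\begin{theorem}\label{crosstheo}
For each $x>0$, the random variable $\displaystyle\frac1n\int_{x\sqrt n}^\infty N_{n,n}(t)\,dt$ converges in distribution to $\J(X,x)$.
\end{theorem}

\begin{rem}
By Corollary~\ref{kuipercor}, the probability that $N_{n,n}(x\sqrt n)=0$ has a positive limit for every $x>0$. Hence the restriction $t=o(\sqrt n)$ in Theorem~\ref{edgetheo} cannot be relaxed.
\end{rem}

\section{Proofs}\label{pfsect}

\subsection{Preliminary results on Toeplitz operators}\label{toepsect}

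Let $P_+$ be the orthogonal projection of $L^2(m)$ onto the Hardy space $H^2$, and let $\T(\phi)g=P_+(\phi g)$ for $g\in H^2$. The reproducing kernel of $H^2$ at a point $a$ of the open disc is $\kappa_a(z)=(1-\bar az)^{-1}$. We use three classical facts.
\begin{itemize}
\item \emph{Nehari's theorem} \cite{Nehari}. For $\phi\in L^\infty$, the operator $g\mapsto(I-P_+)(\phi g)$ on $H^2$ has norm $\inf_{q\in H^\infty}\|\phi-q\|_\infty$.
\item \emph{The Szeg\H o--Widom identity} \cite{Widom}. If $\psi$ is a smooth complex function, then $\T(e^\psi)\T(e^{-\psi})-I$ is of trace class, and
\[
\det\big(\T(e^\psi)\T(e^{-\psi})\big)=\exp\sum_{k\ge1}k\,\hat\psi(k)\hat\psi(-k).
\]
\item \emph{Cauchy's determinant.} For points $a_i,b_j$ of the open disc,
\begin{equation}\label{cauchy}
\det\Big[\frac1{1-a_i\bar b_j}\Big]_{i,j=1}^k
=\frac{\prod_{i<j}(a_i-a_j)(\bar b_i-\bar b_j)}{\prod_{i,j}(1-a_i\bar b_j)}.
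\end{equation}
\end{itemize}

Throughout this subsection, $v$ is real and smooth, and $w=\exp(v+i\tilde v)$. The functions $w$ and $1/w$ are bounded and analytic in the disc, and $\log|w|=v$ there. The contraction $\T_v=\T(\bar w/w)=\T(\bar w)\T(1/w)$ is invertible, with
\begin{equation}\label{inverse}
\T_v^{-1}g=w\,P_+(g/\bar w).
\end{equation}
We apply the Szeg\H o--Widom identity with $\psi=2i\tilde v$. It shows that $I-\T_v^*\T_v$ is of trace class. List the singular values of $\T_v$ that are less than $1$ in increasing order, followed by $1$'s if there are only finitely many, and call them $s_i(\T_v)$. The identity then says that
\begin{equation}\label{szego}
\sum_i\log\frac1{s_i(\T_v)}=\E(v).
\end{equation}

Let $S$ be either $\T_v$ or an invertible operator between finite dimensional Hilbert spaces, with singular values $s_1(S)\le s_2(S)\le\cdots$. For $t>0$, put
\begin{equation}\label{Fdef}
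F(S,t)=\sum_i\Big(\log\frac1{s_i(S)}-t\Big)_+=\sup_{k\ge0}\big(\log\|\wedge^kS^{-1}\|-kt\big),
\end{equation}
where $\wedge^k$ is the $k$th exterior power. In finite dimensions, the second expression gives
\begin{equation}\label{subadd}
F(S_1S_2,t_1+t_2)\le F(S_1,t_1)+F(S_2,t_2).
\end{equation}

\begin{prop}\label{tubeprop}
For all $t,h>0$,
\[
\J(R_hv,t)-\frac ch\le F(\T_v,t)\le\J(v,t).
\]
\end{prop}

\begin{proof}
Let $\Sigma_k(v)=\log\|\wedge^k\T_v^{-1}\|$.

\emph{Upper bound.} The right side of \eqref{inverse} defines an operator on $L^2$ that vanishes on $(H^2)^\perp$. Multiplication by a unimodular function is unitary, so
\[
\Sigma_k(v)=\log\|\wedge^k(e^vP_+e^{-v})\|.
\]
If $g$ is smooth and $\|g-v\|_\infty\le t/2$, then $e^vP_+e^{-v}=e^{v-g}(e^gP_+e^{-g})e^{g-v}$. Together with \eqref{szego}, this gives
\[
\Sigma_k(v)\le\Sigma_k(g)+kt\le\E(g)+kt.
\]
If $g$ is only Lipschitz, we apply this to $v+R_\eta(g-v)$ and let $\eta\downarrow0$. The upper bound follows.

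\emph{Testing on kernels.} For a real measure $\mu$ of total mass zero, let
\[
\E^*(\mu)=\sup_{g\text{ Lipschitz}}\Big(\int g\,d\mu-\E(g)\Big)=\frac12\sum_{l\ge1}\frac{|\hat\mu(l)|^2}{l}.
\]
The supremum is infinite if the total mass is not zero. Let $a_1,\dots,a_k$ be distinct points of the open disc, and likewise $b_1,\dots,b_k$. Since $P_+(\kappa_b/\bar w)=\kappa_b/\overline{w(b)}$, we have
\[
\langle\T_v^{-1}\kappa_b,\kappa_a\rangle=\frac{w(a)}{\overline{w(b)}\,(1-a\bar b)}.
\]
Pairing $\wedge^k\T_v^{-1}$ with $\kappa_{b_1}\wedge\dots\wedge\kappa_{b_k}$ and $\kappa_{a_1}\wedge\dots\wedge\kappa_{a_k}$ gives
\[
e^{\sum_i(v(a_i)-v(b_i))}\left|\det\Big[\frac1{1-a_i\bar b_j}\Big]\right|
\le e^{\Sigma_k(v)}\det\Big[\frac1{1-a_i\bar a_j}\Big]^{1/2}\det\Big[\frac1{1-b_i\bar b_j}\Big]^{1/2}.
\]
When we insert \eqref{cauchy}, the numerators cancel. Expanding the logarithms of the denominators in power series, we obtain
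\[
\Sigma_k(v)\ge\sum_i\big(v(a_i)-v(b_i)\big)-\frac12\sum_{l\ge1}\frac1l\Big|\sum_ia_i^l-\sum_ib_i^l\Big|^2.
\]
By continuity this remains true if some points coincide. Take all the points on the circle of radius $e^{-h}$. We conclude that if $\nu=\nu_+-\nu_-$, where each of $\nu_\pm$ is a sum of $k$ unit masses on $\TT$, then
\begin{equation}\label{integerdual}
F(\T_v,t)\ge\int R_hv\,d\nu-\E^*(R_h\nu)-kt.
\end{equation}

\emph{Duality and rounding.} The tube in the definition of $\J(R_hv,t)$ contains $R_hv$ in its interior, and $\E(R_hv)<\infty$. By Fenchel--Rockafellar duality in $C(\TT)$, there is a real measure $\mu$ of total mass zero such that
\[
\J(R_hv,t)=\int R_hv\,d\mu-\E^*(\mu)-\frac t2|\mu|(\TT).
\]
Let $\Phi_\pm(x)=\mu_\pm(\{e^{i\theta}:0<\theta\le x\})$, $0\le x\le2\pi$, where $\mu_\pm$ are the positive and negative parts of $\mu$. Let $\vartheta$ be uniform on $[0,1)$, and let $\nu_\pm$ have the distribution functions $\lfloor\Phi_\pm+\vartheta\rfloor$. Both consist of the same number $k$ of unit masses. Moreover, $\EE k=|\mu|(\TT)/2$ and $\EE\nu=\mu$.

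The distribution function $\Delta$ of $\nu-\mu$ is bounded by $2$ in absolute value and vanishes at $0$ and $2\pi$. Integration by parts and Parseval's identity give
\[
\E^*(R_h(\nu-\mu))=2\pi^2\sum_{l\ge1}l\,e^{-2hl}|\hat\Delta(l)|^2\le c/h.
\]
Since $\E^*$ is a quadratic form and $\EE(\nu-\mu)=0$, it follows that
\[
\EE\,\E^*(R_h\nu)\le\E^*(R_h\mu)+c/h\le\E^*(\mu)+c/h.
\]
Taking the expectation over $\vartheta$ in \eqref{integerdual} proves the lower bound.
\end{proof}

For an integer $d\ge0$, let
\[
\beta(v,d)=\inf\{\|\T(z^dw/\bar w)g\|:g\in H^2,\ \|g\|=1\}.
\]
The second half of the next proof is a quantitative form of the argument of Helson and Szeg\H o \cite{HS}.

\begin{prop}\label{bottomprop}
For $0<h\le1/2$,
\[
\Big|\log\frac1{\beta(v,d)}-\M(v,d)\Big|\le\osc(v-R_hv)+c\log(1/h).
\]
\end{prop}

\begin{proof}
Write $\phi=z^dw/\bar w$ and $\beta=\beta(v,d)$. Given $a_1,\dots,a_d$ in the open disc, let $\rho(z)=\prod_j(1-\bar a_jz)$. On $\TT$, the function $B=z^d\bar\rho/\rho$ is the Blaschke product with zeros $a_j$, and
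\begin{equation}\label{blaschke}
\phi=B\,\frac{w\rho}{\overline{w\rho}}.
\end{equation}
Multiplication by $B$ is an isometry of $H^2$. Hence \eqref{inverse}, applied to $-v-\log|\rho|$, shows that $\beta>0$ and
\[
\log(1/\beta)\le\osc(v+\log|\rho|).
\]
For $d=0$ this gives $\log(1/\beta)\le\M(v,0)$. For $d\ge1$, let $\omega$ be as in \eqref{Mdef}. Divide $\TT$ into $d$ arcs of $\omega$-measure $1/d$, choose a point $\zeta_j$ in each, and put $a_j=e^{-h}\zeta_j$. The distribution functions of $\sum_j\delta_{\zeta_j}$ and $d\cdot\omega$ differ by at most $1$, and $\theta\mapsto\log|1-e^{-h+i\theta}|$ has total variation at most $c\log(1/h)$. Therefore
\[
\big\|\log|\rho|-d\,R_hU_\omega\big\|_\infty\le c\log(1/h).
\]
Since $R_h$ does not increase the oscillation,
\[
\log(1/\beta)\le\osc(v+d\,U_\omega)+\osc(v-R_hv)+c\log(1/h).
\]
Taking the infimum over $\omega$ proves one inequality.

For the other, note that $\|\T(\phi)g\|^2+\|(I-P_+)(\phi g)\|^2=\|g\|^2$. By Nehari's theorem, the distance from $\phi$ to $H^\infty$ is $\sqrt{1-\beta^2}\le1-\beta^2/2$. Since $\phi$ is continuous, taking Fej\'er means gives a polynomial $q$ with $\|\phi-q\|_\infty\le1-\beta^2/4$. Thus, on $\TT$,
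\[
\beta^2/4\le|q|\le2,\qquad \bar\phi q=|q|e^{i\Theta},
\]
with $\Theta$ smooth and $|\Theta|<\pi/2$. In particular, $q$ has the same winding number $d$ as $\phi$.

Let $a_1,\dots,a_d$ now be the zeros of $q$ in the disc, and define $\rho$ and $B$ as before. Then $q/B$ is analytic and has no zeros on the closed disc, and \eqref{blaschke} gives $\bar\phi q=(q/B)\,\overline{w\rho}/(w\rho)$. So, up to an additive constant, $\Theta$ is the conjugate function of $\log|q|-2(v+\log|\rho|)$. Equivalently,
\[
2(v+\log|\rho|)=\log|q|+\tilde\Theta+\text{const}.
\]
We apply $R_h$ to this identity. The conjugate Poisson kernel has $L^1$ norm at most $c\log(1/h)$, so $\|R_h\tilde\Theta\|_\infty\le c\log(1/h)$. Also, $R_h\log|\rho|=d\,U_\omega$, where $\omega$ is the average of the harmonic measures of the points $e^{-h}a_j$ (and $\omega=m$ if $d=0$). Hence
\[
\M(R_hv,d)\le\tfrac12\log(8/\beta^2)+c\log(1/h).
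\]
An application of \eqref{Mprop} completes the proof.
\end{proof}

\subsection{Factorization of the design matrix}\label{factsect}

The factor $z^{-\lfloor p/2\rfloor}$ does not affect singular values, so here we regard $A$ as an operator on $\Pol_p$. The inputs are almost surely distinct.

\begin{lemma}\label{factlemma}
Let $1\le p\le2n$ and $v=Q_{1/n}$. Then $A=YJD^{-1}$, where $Y$ and $D$ are invertible, $Y$ does not depend on $p$, and the following hold.

{\rm(a)} $\|D\|\le e^3$ and $\|D^{-1}\|\le e^3$.

{\rm(b)} For $\tau>0$, $\EE F(Y,\tau)+\EE F(Y^{-1},\tau)\le cne^{-\tau/2}$. With probability at least $1-c/n$, both $\|Y\|$ and $\|Y^{-1}\|$ are at most $n^5$.

{\rm(c)} If $p=n$, then $F(J,t)=F(\T_v,t)$ for $t>0$. In general, $s_{\min}(J)=\beta(v,p-n)$ for $p\ge n$, and $s_{\min}(J)=\beta(-v,n-p)$ for $p\le n$.
\end{lemma}

\begin{proof}
Let $r=e^{-1/n}$ and $a_j=rz_j$. Then $w(z)=\prod_j(1-\bar a_jz)$, and $B=z^n\bar w/w$ is the Blaschke product with zeros $a_j$. Let
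\[
\K=H^2\ominus BH^2=\operatorname{span}\{\kappa_{a_1},\dots,\kappa_{a_n}\}.
\]
Let $J:\Pol_p\to\K$ be the orthogonal projection, and define $D:\Pol_p\to\Pol_p$ and $Y:\K\to\CC^n$ by
\[
Df(z)=\sqrt{n(1-r^2)}\,f(rz),\qquad Yf=\sqrt{1-r^2}\,\big(f(a_j)\big)_{j=1}^n.
\]
Since $(Jf)(a_j)=f(a_j)$, we have $AD=YJ$. Part (a) follows from $1-e^{-2}\le n(1-r^2)\le2$ and $r^p\ge e^{-2}$.

(b) The matrix $\Gamma=YY^*$ has entries $(1-r^2)/(1-a_i\bar a_j)$. Its diagonal entries equal $1$. By \eqref{cauchy}, the diagonal entries of $\Gamma^{-1}$ are
\[
\gamma_i=\prod_{j\ne i}\Big|\frac{1-a_i\bar a_j}{a_i-a_j}\Big|^2=\prod_{j\ne i}\Big(1+\frac{4\sinh^2(1/n)}{|z_i-z_j|^2}\Big).
\]
The function $(1+x^{-2})^{1/4}-1$ is integrable on $\RR$. Conditioning on $z_i$, we get $\EE\gamma_i^{1/4}\le(1+c/n)^{n-1}\le c$. By Hadamard's inequality and the bound $\log(1+x)\le4x^{1/4}$,
\begin{align*}
F(Y,\tau)&\le\tfrac12\log\det(I+e^{-2\tau}\Gamma^{-1})\le2e^{-\tau/2}\sum_i\gamma_i^{1/4},\\
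F(Y^{-1},\tau)&\le\tfrac12\log\det(I+e^{-2\tau}\Gamma)\le ne^{-2\tau}.
\end{align*}
Finally, $\|Y\|^2\le n$, $\|Y^{-1}\|^2\le\sum_i\gamma_i$, and $\PP(\gamma_i>n^8)\le cn^{-2}$.

(c) Let $C:\Pol_p\to BH^2$ be the orthogonal projection. For $f\in\Pol_p$ and $g\in H^2$,
\[
\|Jf\|^2=\|f\|^2-\|Cf\|^2,\qquad \|\T(\bar z^pB)g\|^2=\|Bg\|^2-\|C^*(Bg)\|^2.
\]
The operators $C^*C$ and $CC^*$ have the same nonzero eigenvalues. Hence $J$ and $\T(\bar z^pB)=\T(z^{n-p}\bar w/w)$ have the same singular values below $1$, with multiplicities. This proves the assertions for $p\le n$. For $p\ge n$, note that $J^*$ is the projection of $\K$ into $\Pol_p=H^2\ominus z^pH^2$. The same argument with $B$ and $z^p$ interchanged compares $J^*$ with $\T(z^p\bar B)=\T(z^{p-n}w/\bar w)$.
\end{proof}

Let $p=n$. We apply \eqref{subadd} to $A=YJD^{-1}$ and to $J=Y^{-1}AD$, and then use Proposition~\ref{tubeprop}. For $\tau,h>0$ and $t>\tau+3$, this gives
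\begin{equation}\label{sandwich}
\J(Q_{h+1/n},t+\tau+3)-\frac ch-F(Y^{-1},\tau)\le F(A,t)\le\J(Q_{1/n},t-\tau-3)+F(Y,\tau).
\end{equation}
We note also that
\begin{equation}\label{FN}
F(A,t)=\int_t^\infty N_{n,n}(s)\,ds.
\end{equation}

\subsection{Estimates for the random potential}\label{potsect}

By \eqref{Qdef},
\begin{equation}\label{second}
\EE|\hat Q_h(k)|^2=\frac{ne^{-2h|k|}}{4k^2},\qquad k\ne0.
\end{equation}
Put $G_n(h,t)=n^{-1}\EE\J(Q_h,t)$. Our first lemma shows that scales much finer than $t^2/n$ can be absorbed by widening the tube slightly.

\begin{lemma}\label{smalllemma}
There is an absolute constant $c_1$ such that, for $0<\eps\le1$ and $\eps^{-1/2}\le t\le\sqrt n$,
\[
G_n\big(1/n,(1+c_1\eps^{1/4})t\big)\le G_n(\eps t^2/n,t)+c_1\eps^{1/4}.
\]
\end{lemma}

\begin{proof}
We first compare two neighboring scales. Let $1/n\le h\le h'\le2h$, $\ell=nh$, and $s,t'>0$. Let $Z=Q_h-Q_{h+h'}$, and write $Z=Z_1+Z_2$ with $Z_1=\max(-s,\min(Z,s))$. Let $u$ be Lipschitz with $\|u\|_\infty\le t'/2$, and put $g=R_h(Q_{h'}-u)$. Then
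\[
Q_h-(g+Z_2)=R_hu+Z_1,
\]
so $g+Z_2$ lies in the tube of width $t'+2s$ around $Q_h$. Its energy satisfies
\[
\E(g+Z_2)\le\E(g)+\big(2\|\Lambda g\|+\|\Lambda Z_2\|\big)\|Z_2\|.
\]
Here $\E(g)\le\E(Q_{h'}-u)$ and $\|\Lambda g\|\le\|\Lambda Q_h\|+t'/h$. Since $\|\Lambda Z_2\|$ is the $L^2$ norm of the derivative of $Z_2$, we also have $\|\Lambda Z_2\|\le\|\Lambda Z\|\le\|\Lambda Q_h\|$. Taking the infimum over $u$, we obtain
\begin{equation}\label{onestep}
\J(Q_h,t'+2s)\le\J(Q_{h'},t')+\big(3\|\Lambda Q_h\|+2t'/h\big)\|Z_2\|.
\end{equation}

By \eqref{second}, $\EE\|\Lambda Q_h\|^2\le n^2/\ell$. For each $z$, the value $Z(z)$ is a sum of $n$ independent centered terms. Each term is bounded in absolute value by $\sum_{k\ge1}(e^{-hk}-e^{-3hk})/k\le\log3$, and has variance at most $\sum_{k\ge1}\min(1,2hk)^2/k^2\le ch$. Rosenthal's inequality gives $\EE Z(z)^8\le c(\ell^4+\ell)\le c\ell^4$. Since $Z_2^2\le Z^8/s^6$, it follows that $\EE\|Z_2\|^2\le c\ell^4/s^6$. Taking expectations in \eqref{onestep} and using the Schwarz inequality,
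\[
G_n(h,t'+2s)\le G_n(h',t')+c\,\frac{\ell^2}{s^3}\Big(\frac1{\sqrt\ell}+\frac{t'}\ell\Big).
\]
Suppose that $x=\ell/t^2\le1$, and choose $s=x^{1/4}t$. Then the last term is at most $c(1+t'/t)x^{1/4}$.

We apply this successively along the scales $h_0=\eps t^2/n$, $h_{i+1}=\max(h_i/2,1/n)$, starting with $t'=t$ and stopping on reaching $1/n$. In the step from $h_i$ to $h_{i+1}$ we have $x\le2^{-i}\eps$. So the total increase of the width is at most $c\eps^{1/4}t$. In particular $t'\le ct$ throughout, and the total error is at most $c\eps^{1/4}$. Since $G_n$ is nonincreasing in its second argument, the lemma follows.
\end{proof}

The next lemma isolates the logarithmic divergence. We shall not need the value of the constant $\alpha(\eps)$.

\begin{lemma}\label{largelemma}
For each $\eps\in(0,1]$ there is a real number $\alpha(\eps)$ such that, for every admissible sequence $t$,
\[
G_n(\eps t^2/n,t)-\log(\sqrt n/t)\to\alpha(\eps).
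\]
\end{lemma}

\begin{proof}
\emph{Rescaling.} Let $L=2\pi n/t^2$, so that $L\to\infty$, and let $h=\eps t^2/n=2\pi\eps/L$. We use the coordinate $x\in\RR/L\ZZ$ given by $z=e^{2\pi ix/L}$, and write $x_j$ for the coordinates of the inputs. Put
\[
\xi_n(x)=\frac{2\Lambda Q_h}{tL}=-\frac1{tL}\sum_{j=1}^n\sum_{k\ne0}e^{-2\pi\eps|k|/L}e^{2\pi ik(x-x_j)/L}.
\]
Writing $g=Q_h-tu$ in \eqref{Jdef} and expanding the energy, we get
\begin{equation}\label{JPsi}
\J(Q_h,t)=\E(Q_h)-t^2\Psi_n,\qquad \Psi_n=\sup_u\Big(\int_0^Lu\,\xi_n\,dx-\E(u)\Big),
\end{equation}
where $u$ ranges over the Lipschitz functions with $|u|\le1/2$. By \eqref{second},
\[
\frac1n\EE\,\E(Q_h)=-\frac12\log(1-e^{-2h})=\log\frac{\sqrt n}t-\frac12\log(2\eps)+o(1).
\]
Since $t^2/n=2\pi/L$, it suffices to prove that $\EE\Psi_n/L$ has a finite limit that depends only on $\eps$.

\emph{The local limit.} The process $\xi_n$ is stationary and centered, and
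\[
\EE\,\xi_n(x)\xi_n(0)=\frac1{2\pi L}\sum_{k\ne0}e^{-4\pi\eps|k|/L}e^{2\pi ikx/L}
\to\frac1{2\pi}\int_\RR e^{-4\pi\eps|s|}e^{2\pi isx}\,ds.
\]
The same formula shows that $\EE\xi_n(0)^2$ and $\EE\xi_n'(0)^2$ are at most $c_\eps$. Hence $\xi_n$ is tight in $C[0,K]$ for each fixed $K$. Each of the $n$ independent terms of $\xi_n$ is bounded by $1/(\pi\eps t)$, which tends to $0$. By Lindeberg's theorem, $\xi_n$ converges in law in $C[0,K]$ to a Gaussian process whose law depends only on $\eps$.

For an interval $I$ of length $K\ge4$, define
\[
\E_I(u)=\frac1{4\pi^2}\iint_{I\times I}\frac{(u(x)-u(y))^2}{(x-y)^2}\,dx\,dy,\qquad
\psi_I(\xi)=\sup_u\Big(\int_Iu\,\xi\,dx-\E_I(u)\Big),
\]
where $u$ is Lipschitz on $I$ and $|u|\le1/2$. The functional $\psi_I$ is Lipschitz on $L^1(I)$, and $0\le\psi_I(\xi)\le\int_I|\xi|$. By stationarity and uniform integrability, $\EE\psi_I(\xi_n)/K$ does not depend on the position of $I$ and converges to a finite number $g_K$, which depends only on $K$ and $\eps$.

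\emph{Cutting.} In the coordinate $x$, formula \eqref{energy} reads
\begin{equation}\label{energyx}
\E(u)=\frac1{4\pi^2}\int_0^L\!\!\int_0^L\frac{(u(x)-u(y))^2}{\delta(x,y)^2}\,dx\,dy,\qquad
\delta(x,y)=\frac L\pi\Big|\sin\frac{\pi(x-y)}L\Big|.
\end{equation}
If $|x-y|$ denotes the distance in $\RR/L\ZZ$, then $(2/\pi)|x-y|\le\delta(x,y)\le|x-y|$. Divide the circle into $\lfloor L/K\rfloor$ blocks $I$ of length $K$ and a remainder $I_0$ of length less than $K$. Then $\E(u)\ge\sum_I\E_I(u)$, and so $\Psi_n\le\sum_I\psi_I(\xi_n)+\int_{I_0}|\xi_n|$. Therefore
\begin{equation}\label{cutting}
\limsup\EE\Psi_n/L\le g_K.
\end{equation}

\emph{Gluing.} On each block take a competitor $u_I$ for $\psi_I(\xi_n)$ whose value is nonnegative. Then $\E_I(u_I)\le\int_I|\xi_n|$. Let $\eta(x)$ be the minimum of $1$ and the distance from $x$ to the set of end points of the blocks. Put $u=\eta u_I$ on each block and $u=0$ on $I_0$. This is a competitor for $\Psi_n$, and
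\[
\int_0^Lu\,\xi_n\ge\sum_I\int_Iu_I\xi_n-\int_{\{\eta<1\}}|\xi_n|.
\]
The last integral has expectation at most $c_\eps L/K$.

We now estimate $\E(u)$. For $x,y$ in the same block,
\[
|u(x)-u(y)|\le|u_I(x)-u_I(y)|+|\eta(x)-\eta(y)|.
\]
The last term is at most $\min(1,|x-y|)$, and it vanishes unless $x$ or $y$ is within distance $1$ of an end point. Thus $\E_I(\eta)\le c$, and
\[
\E_I(u)\le(1+K^{-1/2})\E_I(u_I)+cK^{1/2}.
\]
For such pairs, $\delta(x,y)=(1+o(1))|x-y|$ uniformly.

If $x\in I$ and $y\notin I$, then an end point lies on the shorter arc between them, so that $|u(x)-u(y)|\le\min(1,|x-y|)$. These pairs and their transposes contribute to \eqref{energyx} at most
\[
c\sum_I\int_I\frac{dx}{1+\operatorname{dist}(x,\partial I)}\le\frac{cL\log K}K.
\]
Combining these bounds and taking the supremum over the $u_I$, we get
\[
\Psi_n\ge\sum_I\psi_I(\xi_n)-\int_{\{\eta<1\}}|\xi_n|-\big(K^{-1/2}+o(1)\big)\int_0^L|\xi_n|-cLK^{-1/2}.
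\]
Hence
\begin{equation}\label{gluing}
\liminf\EE\Psi_n/L\ge g_K-c_\eps K^{-1/2}.
\end{equation}
By \eqref{cutting} and \eqref{gluing}, all limit points of $\EE\Psi_n/L$, for all admissible sequences, lie in one interval of length $c_\eps K^{-1/2}$. Since $K$ is arbitrary, they coincide.
\end{proof}

The last lemma is an invariance principle. Related limit theorems for the maximum of a polynomial with random zeros on $\TT$ appear in \cite{TW14,TWpoly}.

\begin{lemma}\label{cltlemma}
The functions $v_n=Q_{1/n}/\sqrt n$ converge in law to $X$ in $C(\TT)$.
\end{lemma}

\begin{proof}
By \eqref{Qdef} and the central limit theorem, any finite set of Fourier coefficients of $v_n$ converges jointly in law to the corresponding coefficients of $X$. It remains to prove tightness. Let $z,z'\in\TT$ and $\delta=|z-z'|$. The increment $Q_{1/n}(z)-Q_{1/n}(z')$ is a sum of $n$ independent copies of a centered variable $W$, with
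\[
\EE W^2\le\sum_{k\ge1}\min(\delta^2,4/k^2)\le c\delta,\qquad
|W|\le\log\Big(1+\frac\delta{1-e^{-1/n}}\Big)\le c\sqrt{n\delta}.
\]
Therefore
\[
\EE|v_n(z)-v_n(z')|^4\le3(\EE W^2)^2+n^{-1}\EE W^4\le c\delta^2.
\]
Since $\int v_n\,dm=0$, Kolmogorov's criterion gives tightness.
\end{proof}

\subsection{Proofs of the results in Section~\ref{trainsect}}

\begin{proof}[Proof of Theorem~\ref{edgetheo}]
Changing $p$ by one changes $AA^*$ by a matrix of rank one. Hence $|N_{n,p}(t)-N_{n,n}(t)|\le|p-n|$, and we may assume that $p=n$. Put
\[
e_n(t)=\frac1n\EE F(A,t)-\log\frac{\sqrt n}t.
\]
We claim that there is a real number $\alpha$ such that $e_n(t)\to\alpha$ for every admissible sequence.

Fix $\eps\in(0,1]$ and take expectations in \eqref{sandwich} with $\tau=\sqrt t$. By Lemma~\ref{factlemma}(b), the terms involving $Y$ contribute $o(n)$. For the lower bound, put $t_+=t+\tau+3$ and choose $h$ so that $h+1/n=\eps t_+^2/n$. Then $1/h=o(n)$ and $t_+/t\to1$. Lemma~\ref{largelemma}, applied to $t_+$, gives
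\[
\liminf e_n(t)\ge\alpha(\eps).
\]
For the upper bound, define $t_-$ by $(1+c_1\eps^{1/4})t_-=t-\tau-3$. Lemmas~\ref{smalllemma} and~\ref{largelemma}, applied to $t_-$, give
\[
\limsup e_n(t)\le\alpha(\eps)+\log(1+c_1\eps^{1/4})+c_1\eps^{1/4}.
\]
So all limit points, for all admissible sequences, lie in one interval of length $2c_1\eps^{1/4}$. Letting $\eps\downarrow0$ proves the claim.

For fixed $a>1$, the sequences $at$ and $t/a$ are also admissible. By the claim and \eqref{FN},
\[
\frac1n\int_t^{at}\EE N_{n,n}(s)\,ds\to\log a,\qquad
\frac1n\int_{t/a}^{t}\EE N_{n,n}(s)\,ds\to\log a.
\]
Since $N_{n,n}$ is nonincreasing,
\[
\frac{\log a}{a-1}\le\liminf\frac tn\EE N_{n,n}(t)\le\limsup\frac tn\EE N_{n,n}(t)\le\frac{\log a}{1-1/a}.
\]
Letting $a\downarrow1$ shows that $(t/n)\EE N_{n,n}(t)\to1$.

Finally, $A^*A$ has the same eigenvalues as $AA^*$, and it is a sum of $n$ independent positive semidefinite matrices of rank one. By interlacing, replacing one input changes $N_{n,n}(t)$ by at most $1$. The Efron--Stein inequality gives $\operatorname{Var}N_{n,n}(t)\le n$, which is $o(n^2/t^2)$.
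\end{proof}

\begin{proof}[Proof of Corollary~\ref{edgecor}]
Let $\eta>0$. There is $t_0$ such that $|(t/n)\EE N_{n,n}(t)-1|\le\eta$ whenever $t_0\le t\le\sqrt n/t_0$. Indeed, otherwise we could form an admissible sequence that violates Theorem~\ref{edgetheo}. Fix $\lambda\le e^{-2t_0}/2$ and let $n\to\infty$. Weak convergence gives
\[
\frac{2(1-\eta)}{\log(1/\lambda)}\le\mu_V([0,\lambda])\le\mu_V([0,2\lambda))\le\frac{2(1+\eta)}{\log(1/(2\lambda))}.
\]
This proves the asymptotic formula and the absence of an atom. The last assertion holds because $\int_0^1\mu_V([0,\lambda])\,d\lambda/\lambda=\infty$, while $\int\lambda\,d\mu_V\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flowtheo}]
Let $t=\frac12\log T$, which is admissible, and fix $\eta\in(0,1)$. With $b=n^{-1/2}(f^*(z_j))_{j=1}^n$, formula \eqref{flow} gives
\[
\Train_{n,p}(T)=\|e^{-TAA^*}b\|^2+\frac{\sigma^2}n\sum_ie^{-2T\lambda_i}.
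\]
By Jackson's theorem, the model contains a function $g$ with $\|f^*-g\|_\infty\le c/n$. Since $\lambda e^{-2T\lambda}\le1/T$, the first term is at most
\[
2\|e^{-TAA^*}Ag\|^2+2\|b-Ag\|^2\le c/T+c/n^2=o(1/t).
\]
For the second term, we split the eigenvalues at $T^{-1-\eta}$ and at $T^{-1+\eta}$ to get
\[
e^{-2T^{-\eta}}N_{n,p}((1+\eta)t)\le\sum_ie^{-2T\lambda_i}\le N_{n,p}((1-\eta)t)+ne^{-2T^\eta}.
\]
As $\eta$ is arbitrary, Theorem~\ref{edgetheo} shows that $(t/n)\sum_ie^{-2T\lambda_i}\to1$ in probability. This proves \eqref{trainlaw}.

Since $\lambda\varphi_T(\lambda)^2\le T$, we have $\Gen_{n,p}(T)\le cT$. On the other hand,
\[
\Gen_{n,p}(T)\ge\frac{\sigma^2}n\sum_i\lambda_i\varphi_T(\lambda_i)^2.
\]
By Theorem~\ref{edgetheo}, with probability tending to one there are at least $\eta n/(2t)$ eigenvalues in $[T^{-1},T^{-1+\eta})$. Each contributes at least $(1-e^{-1})^2T^{1-\eta}$ to the sum. Thus $\Gen_{n,p}(T)\ge c\eta T^{1-\eta}/\log T$, and \eqref{genlaw} follows.
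\end{proof}

\subsection{Proofs of the results in Section~\ref{peaksect}}

By Lemma~\ref{cltlemma} and Skorokhod's representation theorem, we can couple $v_n$ with $X$ so that $\|v_n-X\|_\infty\to0$ in probability. We then draw the inputs from their conditional law given $v_n$. Since $R_h$ is a contraction of $C(\TT)$, we also have
\begin{equation}\label{coupling}
\|R_hv_n-X\|_\infty\to0\quad\text{in probability, for every sequence }h\to0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{peaktheo}]
(a) We use Lemma~\ref{factlemma}, Proposition~\ref{bottomprop} with $h=1/n$, and the first identity in \eqref{Mprop}. With probability at least $1-c/n$, simultaneously for all $p\le2n$,
\[
\Big|\log\frac1{s_{\min}(A_{n,p})}-\M(Q_{1/n},p-n)\Big|\le\osc(Q_{1/n}-R_{1/n}Q_{1/n})+c\log n.
\]
After division by $\sqrt n$, the right side tends to $0$ in probability by \eqref{coupling}. By homogeneity and \eqref{Mprop},
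\[
\Big|\frac{\M(Q_{1/n},p-n)}{\sqrt n}-H\Big(\frac{p-n}{\sqrt n}\Big)\Big|\le2\|v_n-X\|_\infty.
\]
This proves the assertion about $s_{\min}$.

Next, $f_\infty=n^{-1/2}A^+y$, where $A^+$ is the pseudoinverse. The contribution of the noise to the generalization error is $(\sigma^2/n)\tr(A^+(A^+)^*)$. Also, $\tr A^*A=p$ implies that $s_{\min}(A)^2\le2$ for $p\le2n$. Hence
\[
\frac{\sigma^2}{n\,s_{\min}(A)^2}\le\Gen_{n,p}(\infty)
\le2\|f^*\|^2+\frac{2(\|f^*\|_\infty^2+\sigma^2)}{s_{\min}(A)^2}\le\frac c{s_{\min}(A)^2},
\]
and \eqref{peaklaw} follows.

(b) Clearly $H(0)=\osc X$. The pairs $(x,xU_\omega)$ with $x\ge0$ form a convex set, and so do those with $x\le0$. Hence $H$ is convex on each half line. Since $U_m=0$, mixing $\omega$ with $m$ shows that $H$ is nonincreasing in $|x|$ on each of them. Convexity gives continuity away from $0$. Continuity at $0$ follows from
\[
\osc X\ge H(x)\ge\osc(R_hX)-c|x|\log(1/h),\qquad 0<h\le1/2,
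\]
by letting first $x\to0$ and then $h\to0$.

Let $g$ be a real trigonometric polynomial with mean zero. For large $|x|$, the measure $\omega=(1+2\Lambda g/x)m$ is a probability measure, and $xU_\omega=-g$. Such polynomials approximate $X$ uniformly, so $H(x)\to0$ as $|x|\to\infty$.

The oscillation of a function is at least the modulus of its $k$th Fourier coefficient, for each $k\ge1$. Hence $H(x)\ge(|\chi_k|-|x|)/(2k)$. Almost surely $\sup_k|\chi_k|=\infty$, and so $H$ is positive everywhere. Finally, a positive convex function on $[0,\infty)$ that tends to $0$ is strictly decreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{crosstheo}]
For $v\in C(\TT)$, the function $t\mapsto\J(v,t)$ is finite and convex, hence continuous, on $(0,\infty)$. Moreover,
\[
\J(v_1,t+2\|v_1-v_2\|_\infty)\le\J(v_2,t).
\]
So $\J$ is jointly continuous on $C(\TT)\times(0,\infty)$. We use \eqref{sandwich} with $t=x\sqrt n$, $\tau=n^{1/4}$ and $h=n^{-1/2}$, and divide by $n$. By homogeneity, \eqref{coupling} and Lemma~\ref{factlemma}(b), both bounds converge in probability to $\J(X,x)$. The theorem now follows from \eqref{FN}.
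\end{proof}

\section{Conclusions and open problems}

We have determined how Fourier regression with independent uniform inputs behaves at the interpolation threshold. The training error decays like $2\sigma^2/\log T$, and the generalization error of the interpolant is $\exp(2\pi\sqrt n\,\mathcal R_n)$, where $\mathcal R_n$ converges in law to the range of a Brownian bridge. Both effects come from the fluctuations of the number of inputs on arcs much longer than the mean spacing, and neither occurs with Gaussian features.

Theorem~\ref{edgetheo} gives the distribution function of the small eigenvalues, but not their local density. Formal differentiation suggests that $\mu_V$ has a density asymptotic to $2/(\lambda\log^2\lambda)$ at the origin, and hence that the generalization error in Theorem~\ref{flowtheo} has order $T/\log^2T$. We have not proved either statement.

Our proofs use complex analysis in one variable. On a torus of dimension $q$, the number of inputs in a cube whose side is $\ell$ mean spacings fluctuates by about $\ell^{q/2}$, while the boundary layer of the cube holds about $\ell^{q-1}$ inputs. This suggests that the peak is much lower when $q\ge2$, with $q=2$ as the borderline case. Is its height bounded by a power of $n$ when $q\ge3$?

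\end{document}
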